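\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cJ}{\mathcal{J}}
\allowdisplaybreaks

\title{Approximation Schemes and Hardness for Composing\\ Server Chains under Heterogeneous Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large foundation models are often served by chains of GPU servers, whose memory must hold both the model blocks and the caches of ongoing jobs. Sun, He, and Hou formulated the composition of such chains as minimizing the provisioned concurrency subject to a required service rate. They solved the version with disjoint, equal-capacity chains when all servers have the same memory size. This work removes the assumption on memory. For that version, we give an exact polynomial-time algorithm for any fixed number of memory sizes, and an approximation scheme for arbitrary memory sizes that is polynomial in the input length and the number of blocks. The scheme provisions no more concurrency than the optimum, respects every memory limit, and delivers at least a fraction $1-\epsilon$ of the required rate. For the joint placement and cache allocation problem, in which chains may share servers, we obtain the same guarantee for any fixed number of blocks. Unless $\mathrm{P}=\mathrm{NP}$, the loss $\epsilon$ cannot be removed from either scheme, and with an unbounded number of blocks no polynomial-time algorithm for the joint problem can guarantee more than half of the required rate.
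\end{abstract}

\section{Introduction}\label{sec:intro}

Many foundation models in use today are too large for a single GPU. Under \emph{pipeline parallelism}, the layers of such a model are spread over several servers, and an inference request runs on a chain of servers that together hold all the layers. Each of them also keeps a cache for the request. Memory spent on layers makes chains shorter, whereas memory left for caches lets more requests run at once.

Sun, He, and Hou~\cite{SHH26} captured this tension in the problem of \emph{server chain composition}. They posed a joint optimization of block placement and cache allocation, and then simplified it to a block placement problem over disjoint chains of equal capacity. Their optimality theorem~\cite[Theorem~3.4]{SHH26} states that a greedy algorithm, GBP-CR, solves the simplified problem if all the servers have the same memory size. Both restrictions matter. As Section~\ref{sec:comparison} shows, GBP-CR can lose a factor linear in the number of blocks with only two memory sizes, and so can every solution made of disjoint chains.

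In this work, we study what can be guaranteed in polynomial time when \emph{memory sizes, computation times, and communication times all differ across servers}. We keep the model and the two optimization problems of~\cite{SHH26}.

\subsection{Related Work}

\textbf{Pipeline-parallel model serving:}
PETALS~\cite{Petals} places blocks by heuristic rules, Helix~\cite{Helix} solves a mixed integer program built on a flow model, and BloomBee~\cite{BloomBee} optimizes a single pipeline by dynamic programming. For the memory model used here, \cite{SHJP25} proved NP-hardness of a related placement and routing problem and bounded the inference time achieved by a polynomial-time algorithm. The closest work is~\cite{SHH26}. Besides the optimality theorem above, it showed NP-hardness of the simplified problem and of cache allocation over a given list of chains. We know of no earlier approximation scheme for either problem of~\cite{SHH26} under heterogeneous memory.

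\textbf{Bin covering:}
Forming disjoint chains is a bin covering problem in which the profit of a bin depends on the items in it. Classical bin covering has asymptotic approximation schemes~\cite{CJK01,JS03}, from which we borrow the use of linear grouping~\cite{FL81} and of spare items to complete bins. For bins with prescribed profits, Zhang and Zhao~\cite{ZZ26} recently combined a configuration linear program (LP) with one global matching, at an additive loss of $O(\epsilon^{-3})$ times the largest profit. Our treatment of the slow chains has a similar structure and a similar loss, and uses the rounding of Shmoys and Tardos~\cite{ST93}. The additional work lies in handling profits that depend on the contents of a bin and in eliminating the additive loss, which can be the entire optimum when a few chains carry most of the rate.

\textbf{Partitioning and scheduling:}
Our exact algorithm extends the exchange argument of~\cite{SHH26} along the lines of the theory of consecutive and convex partitions~\cite{COR85,HOR99}. Our scheme for the joint problem uses list scheduling~\cite{Graham66} to bound the optimum from below, and state trimming~\cite{IK75,Woeginger00} to keep a dynamic program small.

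\subsection{Summary of Contributions}
Our contributions are as follows:
\begin{enumerate}
\item For disjoint chains of equal capacity, we extend exact polynomial-time solvability from one memory size to any fixed number of sizes (Theorem~\ref{thm:exact}). For arbitrary sizes, we give a scheme that uses at most the optimal number of chains and achieves a fraction $1-\epsilon$ of the required rate, in time polynomial in the input length and the number of blocks (Theorem~\ref{thm:bp}).
\item For the joint problem with any fixed number of blocks, we give the same guarantee relative to the best composition of any kind, with overlapping chains and unequal capacities allowed (Theorem~\ref{thm:joint}).
\item We show that these qualifications are needed unless $\mathrm{P}=\mathrm{NP}$ (Lemma~\ref{lem:hard} and Theorem~\ref{thm:gap}). In particular, with an unbounded number of blocks the joint problem cannot be approximated within any factor above $1/2$, even for equally fast servers and polynomially bounded inputs.
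\end{enumerate}

\textbf{Roadmap.} Section~\ref{sec:formulation} defines the problems, and Section~\ref{sec:results} states the algorithms and hardness results. Section~\ref{sec:comparison} compares them with the greedy solution, and Section~\ref{sec:conclusion} lists open questions. \textbf{Proofs are collected in Appendix~\ref{app:proofs}.}

\section{Problem Formulation}\label{sec:formulation}

\subsection{System Model}

We use the model of~\cite{SHH26}. A service has $L$ blocks of size $s_m$ each, and a job needs one \emph{cache slot} of size $s_c$ for each block. There is a set $\cJ$ of $J$ servers. Server $j$ has memory $M_j$, communication time $\tau^c_j\ge0$, and per-block computation time $\tau^p_j\ge0$. Define
\[
\tau_j:=\tau^c_j+\tau^p_j,\qquad \kappa_j:=\lfloor (M_j-s_m)/s_c\rfloor .
\]
We assume $\tau_j>0$ and discard the servers with $\kappa_j<1$, which cannot process any job.

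A \emph{block placement} gives server $j$ the blocks $a_j,\ldots,b_j$, where $1\le a_j\le b_j\le L$. With $m_j:=b_j-a_j+1$, this leaves it $\widetilde M_j:=\lfloor(M_j-s_mm_j)/s_c\rfloor$ cache slots. A \emph{chain} $k$ is a sequence of servers $j_1,\ldots,j_n$ with cut points $0=p_0<p_1<\cdots<p_n=L$ such that $a_{j_i}\le p_{i-1}+1$ and $b_{j_i}=p_i$. Server $j_i$ processes the \emph{segment} $(p_{i-1},p_i]$, which takes $m_{kj_i}:=p_i-p_{i-1}$ of its cache slots per job. The mean service time of the chain is
\[
T_k:=\sum_{j\in k}(\tau^c_j+\tau^p_jm_{kj}).
\]
A \emph{cache allocation} gives each chain an integer capacity $c_k\ge0$. We regard the chain as $c_k$ \emph{lanes} (the ``job servers'' of~\cite{SHH26}), each with time $T_k$ and rate $1/T_k$.

\subsection{Optimization Problems}

Let $R:=\lambda/\overline\rho>0$, where $\lambda$ is the arrival rate and $\overline\rho\in(0,1)$ is the target load.

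\emph{Joint Block Placement and Cache Allocation:} Problem~(7) of~\cite{SHH26} chooses the placement and the capacities to solve
\begin{equation}
\min\ \sum_kc_k\quad\text{s.t.}\quad \sum_k\frac{c_k}{T_k}\ge R,\qquad \sum_{k\ni j}m_{kj}c_k\le\widetilde M_j\quad\forall j\in\cJ. \tag{BPCA}\label{eq:bpca}
\end{equation}
Its objective serves there as a surrogate for the mean response time. We call a placement and an allocation that satisfy the memory constraints a \emph{composition}. Let $W(C)$ be the largest total rate of a composition with at most $C$ lanes.

\emph{Block Placement with Disjoint Chains:} Given a common capacity $c$, define the \emph{width} and the \emph{time} of server $j$ by
\[
w_j:=\min\{L,\lfloor M_j/(s_m+cs_c)\rfloor\},\qquad t_j:=\tau^c_j+\tau^p_jw_j,
\]
and discard the servers of width zero. We write $w(S)$, $t(S)$, and $\kappa(S)$ for sums over $S\subseteq\cJ$, and call $S$ a \emph{cover} if $w(S)\ge L$. Problem~(10) of~\cite{SHH26} is
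\begin{equation}
\min\ K\quad\text{s.t.}\quad \sum_{k=1}^K\frac1{t(S_k)}\ge \frac Rc,\qquad S_1,\ldots,S_K\text{ are disjoint covers}. \tag{BP}\label{eq:bp}
\end{equation}
Let $V(K)$ be the largest total rate $\sum_k1/t(S_k)$ of at most $K$ disjoint covers.

\emph{Design Objective:} Even feasibility is NP-hard to decide for these problems, so some constraint has to be relaxed. We relax only the rate. An \emph{$\alpha$-approximation} returns, on each feasible instance, a solution that has an objective value \emph{at most the optimum}, achieves at least $\alpha$ times the required rate, and meets all other constraints exactly. For $\alpha=1-\epsilon$, this amounts to raising the target load from $\overline\rho$ to $\overline\rho/(1-\epsilon)$. All inputs are rational, and $N$ denotes their total length in binary.

\begin{lemma}\label{lem:budget}
An algorithm that achieves rate at least $\alpha V(K)$ within any given budget $K$ yields an $\alpha$-approximation for \eqref{eq:bp} after $O(N)$ calls. The same holds for $W(C)$ and \eqref{eq:bpca}.
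\end{lemma}

\section{Optimized Server Chain Composition}\label{sec:results}

\subsection{NP-hardness}

We begin with the limits on what can be expected. Part (ii) below is implicit in the proof of~\cite[Lemma~3.3]{SHH26}.

\begin{lemma}\label{lem:hard}
Unless $\mathrm P=\mathrm{NP}$: (i) \eqref{eq:bp} has no $(1-\epsilon)$-approximation with time polynomial in $N$, $L$, and $1/\epsilon$; (ii) for $\alpha>1/2$, \eqref{eq:bp} has no $\alpha$-approximation with time polynomial in $N$ alone; (iii) the feasibility of \eqref{eq:bpca} cannot be decided in polynomial time, even for $L=2$.
\end{lemma}

By (ii), running times must be allowed to depend on $L$ and not only on $\log L$. This is a mild requirement, as $L$ counts the layers of a model. It will suffice for \eqref{eq:bp}, but it does not suffice when servers can be shared.

\begin{theorem}\label{thm:gap}
Unless $\mathrm P=\mathrm{NP}$, for no $\alpha>1/2$ does \eqref{eq:bpca} have an $\alpha$-approximation with time polynomial in $N$ and $L$. This holds even if $\tau^c_j\equiv0$, $\tau^p_j\equiv1$, the numbers $L,s_m,s_c,M_j$ are integers bounded by a polynomial in $J$, and the algorithm may use any number of lanes.
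\end{theorem}

\emph{Remark:} The instances in the proof have $s_c>s_m$. The theorem makes no claim about the subclass with $s_c\le s_m$.

\subsection{Block Placement with Disjoint Chains}

Both algorithms for \eqref{eq:bp} rest on the tangent inequality
\begin{equation}\label{eq:tangent}
\frac1t\ge\frac2T-\frac t{T^2},\qquad t,T>0.
\end{equation}
Once each chain has a reference time $T$, it is enough to control one weighted sum of server times. The time of each individual chain need not be controlled.

\subsubsection{A Fixed Number of Memory Sizes}

\emph{Algorithm:} Suppose that the widths take $d$ distinct values. For $\mathbf n=(n_1,\ldots,n_d)$, let $U(\mathbf n)$ consist of the $n_i$ fastest servers of the $i$-th width for every $i$, with ties broken in a fixed order. Set $G(0,\mathbf 0)=0$ and $G(0,\mathbf n)=-\infty$ for $\mathbf n\ne\mathbf 0$, and compute
\begin{equation}\label{eq:dp}
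G(k,\mathbf n)=\max_{\mathbf n'}\Big\{G(k-1,\mathbf n')+\frac1{t(U(\mathbf n)\setminus U(\mathbf n'))}\Big\},
\end{equation}
where $\mathbf n'\le\mathbf n$ ranges over the vectors for which $U(\mathbf n)\setminus U(\mathbf n')$ is a cover. Return the covers for the least $k\le J$ with $\max_{\mathbf n}G(k,\mathbf n)\ge R/c$, or report infeasibility if there is no such $k$.

\begin{theorem}\label{thm:exact}
If the widths take at most $d$ values, and in particular if there are at most $d$ memory sizes, then \eqref{eq:dp} solves \eqref{eq:bp} exactly in $(J+1)^{O(d)}$ arithmetic operations.
\end{theorem}

\emph{Remark:} The setting of~\cite[Theorem~3.4]{SHH26} is $d=1$, where GBP-CR is the faster method.

\subsubsection{Arbitrary Memory Sizes}

\emph{Algorithm:} We call the few chains that each carry a noticeable share of the optimal rate the \emph{head}. Other chains can be sacrificed during rounding, but a head chain must not end up even one block short. Nor can the head be enumerated, since it may contain many servers. We proceed in four steps, which are specified in full in the appendix.
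\begin{enumerate}
\item Guess the slow servers of the head, and a \emph{reserve} consisting of the widest fast servers \emph{outside} the head, one per head chain. Every other fast server is then either known to be in the head or no wider than any reserve server.
\item Distribute the known head servers among the head chains by dynamic programming.
\item Solve one LP that completes the head fractionally and forms the other chains.
\item Round the LP by a minimum-cost matching with costs taken from \eqref{eq:tangent}, and repair each head chain with one reserve server.
\end{enumerate}

\emph{Analysis:} This gives our main result, which makes no assumption on the memory sizes.

\begin{theorem}\label{thm:bp}
For arbitrary $M_j,\tau^c_j,\tau^p_j$, any budget $K$, and any $\epsilon\in(0,1)$, one can find at most $K$ disjoint covers of total rate at least $(1-\epsilon)V(K)$ in deterministic time $(N+L)^{2^{O(1/\epsilon)}}$. Hence \eqref{eq:bp} has a $(1-\epsilon)$-approximation with this running time.
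\end{theorem}

\subsection{Joint Block Placement and Cache Allocation}

\emph{Simplification:} In \eqref{eq:bpca}, one server may support lanes of very different speeds, which ties all the placement decisions together. We show that few such servers are needed at any speed. Define the \emph{level} of server $j$ as $\lfloor\log_2\tau_j\rfloor$, and that of a lane with time $T$ as $\lfloor\log_2T\rfloor$. Among the servers of level at most $i$, let $A_i$ contain the $L-1$ with the largest $\kappa_j$ (all of them if there are fewer), and let $B_i$ contain the rest. Ties are broken in a fixed order, so that $B_i\subseteq B_{i+1}$.

\begin{lemma}\label{lem:local}
Fix an integer $\Delta\ge1$, and call a lane of level $i$ \emph{nonlocal} if it uses a server in $B_{i-\Delta}$. In any composition with at most $C$ lanes, the nonlocal lanes have total rate at most $4L^22^{-\Delta}W(C)$.
\end{lemma}

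\emph{Algorithm:} After the nonlocal lanes are dropped, the lanes of level $i$ use only servers with levels in $(i-\Delta,i]$ and the at most $L-1$ servers of $A_{i-\Delta}$. A dynamic program can therefore sweep through the levels. It remembers only these few servers, the number of lanes formed so far, and the numbers of segments supplied to $\Delta+1$ consecutive levels.

\begin{theorem}\label{thm:joint}
For arbitrary $M_j,\tau^c_j,\tau^p_j$, any budget $C$, and any $\epsilon\in(0,1)$, one can find a composition with at most $C$ lanes and total rate at least $(1-\epsilon)W(C)$ in deterministic time $N^{f(L,\epsilon)}$, where $f(L,\epsilon)=(2L/\epsilon)^{O(L)}$. Hence for every fixed $L$ and $\epsilon$, \eqref{eq:bpca} has a polynomial-time $(1-\epsilon)$-approximation.
\end{theorem}

\emph{Remark:} By Theorem~\ref{thm:gap}, the dependence on $L$ cannot be made polynomial unless $\mathrm P=\mathrm{NP}$. Thus \eqref{eq:bp} and \eqref{eq:bpca}, although both NP-hard, differ in approximability.

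\section{Performance Comparison}\label{sec:comparison}

Two analytical examples, both with $L\ge3$, show that the algorithms of~\cite{SHH26} do not have the above guarantees.

\emph{Heterogeneous memory:} Take three servers with $(w_j,t_j)=(L-1,1)$, $(L-1,L-1)$, and $(1,2)$. GBP-CR fills chains in increasing order of $t_j/w_j$. It thus joins the first two servers and obtains rate $1/L$. Joining the first and the third gives rate $1/3$, which \eqref{eq:dp} finds with $d=2$.

\emph{Shared servers:} Let $s_c=1$, $s_m=L+1$, $\tau^c_j\equiv0$, and $\tau^p_j\equiv1$. Take $L-1$ large servers with memory $s_m+L$ and $L$ small servers with memory $s_m+1$. Each server can hold only one block. Putting the small servers on one block and a large server on each other block gives $L$ lanes. With disjoint chains there are enough servers for only one chain, which contains a small server and so has one lane. GBP-CR forms no chain for $c\ge2$. For $c=1$, it places each block on at most two servers, and some block gets no large server. Any subsequent cache allocation then has at most two lanes, whereas Theorem~\ref{thm:joint} with $C=L$ yields at least $(1-\epsilon)L$. All lanes here have the same rate.

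\section{Conclusion}\label{sec:conclusion}

Homogeneous memory is not needed for composing disjoint server chains with provable performance. A fixed number of memory sizes permits an exact solution, and arbitrary sizes cost only a fraction $\epsilon$ of the rate. The latter guarantee extends to shared servers for a fixed number of blocks, but not for an unbounded number unless $\mathrm P=\mathrm{NP}$. These results concern the surrogate objectives of~\cite{SHH26}, not the exact mean response time, and the exponents of the two schemes are too large for direct deployment. It remains open to find faster schemes, and to decide whether \eqref{eq:bpca} has a constant-factor approximation for unbounded $L$.

\begin{thebibliography}{99}\small
\bibitem{Petals} A.~Borzunov, M.~Ryabinin, A.~Chumachenko, et al. Distributed inference and fine-tuning of large language models over the Internet. In \emph{NeurIPS}, 2023.
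\bibitem{COR85} A.~K. Chakravarty, J.~B. Orlin, and U.~G. Rothblum. Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment. \emph{Operations Research}, 33:820--834, 1985.
\bibitem{BloomBee} J.~Chen, S.~Yang, X.~Xiong, et al. Distributed generative inference of LLM at Internet scales with multi-dimensional communication optimization. arXiv:2604.21072, 2026.
\bibitem{CJK01} J.~Csirik, D.~S. Johnson, and C.~Kenyon. Better approximation algorithms for bin covering. In \emph{SODA}, 2001.
\bibitem{FL81} W.~Fernandez de la Vega and G.~S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. \emph{Combinatorica}, 1:349--355, 1981.
\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{Graham66} R.~L. Graham. Bounds for certain multiprocessing anomalies. \emph{Bell System Technical Journal}, 45:1563--1581, 1966.
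\bibitem{HOR99} F.~K. Hwang, S.~Onn, and U.~G. Rothblum. A polynomial time algorithm for shaped partition problems. \emph{SIAM Journal on Optimization}, 10:70--81, 1999.
\bibitem{IK75} O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM}, 22:463--468, 1975.
\bibitem{JS03} K.~Jansen and R.~Solis-Oba. An asymptotic fully polynomial time approximation scheme for bin covering. \emph{Theoretical Computer Science}, 306:543--551, 2003.
\bibitem{Helix} Y.~Mei, Y.~Zhuang, X.~Miao, et al. Helix: Serving large language models over heterogeneous GPUs and network via max-flow. In \emph{ASPLOS}, 2025. arXiv:2406.01566.
\bibitem{ST93} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62:461--474, 1993.
\bibitem{SHH26} T.~Sun, T.~He, and I-H.~Hou. Serving chain-structured jobs with large memory footprints with application to large foundation model serving. arXiv:2604.14993, 2026.
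\bibitem{SHJP25} T.~Sun, T.~He, B.~Ji, and P.~Parag. Optimizing resource allocation for geographically-distributed inference by large language models. \emph{Performance Evaluation}, 170:102527, 2025.
\bibitem{Woeginger00} G.~J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? \emph{INFORMS Journal on Computing}, 12:57--74, 2000.
\bibitem{ZZ26} G.~Zhang and Y.~Zhao. Better approximation algorithms for the unit-supply generalized bin covering problem. arXiv:2612.30992, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Notation}

\begin{center}\small
\begin{tabular}{c|l}
Notation & Description\\ \hline
$J$, $L$, $N$ & number of servers, number of blocks, input length\\
$w_j$, $t_j$ & width and time of server $j$ in \eqref{eq:bp}\\
$\kappa_j$, $\tau_j$ & cache slots and time of server $j$ when it holds one block\\
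$\widetilde M_j$ & cache slots of server $j$ under the chosen placement\\
$V(K)$, $W(C)$ & best rate with at most $K$ disjoint covers, or at most $C$ lanes\\
$A_i$, $B_i$ & the $L-1$ largest servers of level at most $i$, and the others
\end{tabular}
\end{center}

\subsection{Supporting Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Say that a budget succeeds if the algorithm achieves at least $\alpha$ times the required rate with it. On a feasible instance, every budget at least the optimal objective value succeeds. This includes $K=J$ for \eqref{eq:bp} and $C=\kappa(\cJ)$ for \eqref{eq:bpca}. Budget $0$ fails. Bisection that keeps a failing lower end and a succeeding upper end finds a succeeding budget $n$ such that $n-1$ fails. Then $n-1$ is below the optimum, so $n$ is at most the optimum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Given positive integers $x_j\le L$ with sum $nL$, take $M_j=x_j(s_m+cs_c)$, $\tau^c_j=0$, $\tau^p_j=1$, and $R/c=n/L$. Then $w_j=t_j=x_j$, and every cover has rate at most $1/L$. If the integers can be split into $n$ groups of sum $L$, the instance is feasible. Otherwise there are at most $n-1$ disjoint covers, of total rate at most $(n-1)/L$. Part (i) follows from the strong NP-completeness of 3-Partition~\cite{GJ79} by taking $\epsilon=1/(2n)$. Part (ii) follows from the NP-completeness of Partition, where $n=2$.

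For (iii), let the $x_j$ sum to $2B$. Take $L=2$, $s_c=1$, $s_m=2B+1$, $M_j=s_m+x_j$, the same times as above, and $R=B/2$. Server $j$ holds one block and has $x_j$ slots, and each lane has rate $1/2$. The instance is feasible if and only if each block can be given $B$ slots, which is Partition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We reduce from Numerical Matching with Target Sums, which is strongly NP-complete~\cite[SP17]{GJ79}. Given three lists $(x_i),(y_i),(z_i)$ of $n$ positive integers each, it asks for a partition of the entries into $n$ triples, each with one entry from every list, that satisfy $x+y=z$. We may assume that the entries are polynomially bounded and that $\sum_i(x_i+y_i)=\sum_iz_i$. Define
\[
X_i=1000x_i+10,\qquad Y_i=1000y_i+100,\qquad Z_i=1000z_i+109,\qquad L=2n+\sum_iZ_i .
\]
Let $s_m=1$, $s_c=L$, $\tau^c_j\equiv0$, $\tau^p_j\equiv1$, and $R=2/L$. There are two kinds of servers.
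\begin{itemize}
\item For each of the $3n$ values $v$ among the $X_i,Y_i,Z_i$, there is a \emph{number server} with memory $(L+1)v$. Since $v<L$, it has $v$ cache slots if it holds at most $v$ blocks, and fewer otherwise.
\item There are $n$ \emph{gates} with memory $3L+2$. A gate has three slots if it holds at most two blocks, and fewer otherwise.
\end{itemize}
The total number of slots is at most $\sum_i(X_i+Y_i+Z_i)+3n=2L$. Each lane uses $L$ slots and has rate $1/L$, so a rate above $R/2$ means exactly two lanes. It suffices to show that two lanes can be formed if and only if the triples exist.

Suppose that the triples exist. Each satisfies $X+Y=Z+1$. When both lanes have reached block $p$, send the first through the servers $X$ and $Y$ and the second through $Z$, where the server of value $v$ holds and processes $v$ blocks. The lanes reach blocks $p+Z+1$ and $p+Z$. A gate holding blocks $p+Z+1$ and $p+Z+2$ takes both to $p+Z+2$ using three slots. After all the triples, both lanes have reached block $L$.

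Conversely, suppose that there are two lanes. Then every server has its maximum number of slots and uses them all. In particular, each gate holds two blocks, and processes two for one lane and one for the other. Call a server \emph{shared} if both lanes use it. Both lanes leave a shared server $j$ at block $b_j$, so they visit the shared servers in the same order.

For a given gate, consider the servers that either lane visits strictly between the preceding shared server (or the start) and this gate. They are unshared, so each is a number server that processes exactly its value in blocks. The two lanes start this stretch at the same block and enter the gate one block apart. Thus a signed sum of these values equals $1$.

Suppose that this sum has at most three terms, and let $e_X,e_Y,e_Z$ be the sums of the signs of the terms from the three lists. Then $10e_X+100e_Y+109e_Z$ is congruent to $1$ modulo $1000$ and has absolute value at most $327$, so it equals $1$. Reducing modulo $10$ gives $e_Z=-1$. Hence $e_X+10e_Y=11$ with $|e_X|+|e_Y|\le2$, which forces $e_X=e_Y=1$. The sum is therefore of the form $X+Y-Z$, with $x+y=z$.

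So every gate needs at least three number servers. Different gates use disjoint sets of them, and there are only $3n$. Each gate thus has exactly three, and these form the required triples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Every finite entry $G(k,\mathbf n)$ is the rate of $k$ disjoint covers. Conversely, take any disjoint covers $S_1,\ldots,S_K$, ordered so that $T_k:=t(S_k)$ is nondecreasing. Build $S'_1,\ldots,S'_K$ in this order, giving $S'_k$ as many servers of each width as $S_k$ has and always taking the fastest unused ones. These sets are covers, and \eqref{eq:dp} considers this family. The weights $T_k^{-2}$ are nonincreasing. Giving unused servers weight zero and applying the rearrangement inequality to each width yields $\sum_kt(S'_k)/T_k^2\le\sum_k1/T_k$. By \eqref{eq:tangent},
\[
\sum_k\frac1{t(S'_k)}\ge\sum_k\frac2{T_k}-\sum_k\frac{t(S'_k)}{T_k^2}\ge\sum_k\frac1{T_k}.
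\]
Thus $\max_{\mathbf n}G(K,\mathbf n)$ is the best rate of exactly $K$ disjoint covers. The recursion examines at most $J(J+1)^{2d}$ triples $(k,\mathbf n,\mathbf n')$.
\end{proof}

The proof of Theorem~\ref{thm:bp} uses two rounding lemmas. Given $x\in[0,1]^{\cJ}$ with sum $X$, list the servers by nonincreasing width and let them own consecutive half-open intervals of lengths $x_j$ in $[0,X)$. Let $\omega(\xi)$ be the width of the owner of the point $\xi$, with $\omega(\xi)=0$ for $\xi\ge X$. The \emph{cells} of $x$ are the intervals $[r-1,r)$ for $r=1,\ldots,\lfloor X\rfloor$. A \emph{sample} of $x$ consists of distinct servers $z_1,\ldots,z_{\lfloor X\rfloor}$ such that $z_r$ owns part of the $r$-th cell. We extend a sample by dummy servers $z_r$ of width zero for $r>\lfloor X\rfloor$. Since $\omega$ is nonincreasing, for all integers $r,r_0\ge1$,
\begin{equation}\label{eq:sample}
\omega(r-1)\ge w_{z_r}\ge\omega(r),\qquad \sum_{r\ge r_0}w_{z_r}\ge\int_{r_0}^\infty\omega(\xi)\,d\xi .
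\end{equation}
The first lemma is the argument of~\cite{ST93}, and the second adapts those of~\cite{CJK01,JS03}.

\begin{lemma}\label{lem:match}
Let $x^1,\ldots,x^n\ge0$ satisfy $\sum_ix^i_j\le1$ for all $j$, and let $\gamma_{ij}\ge0$. In polynomial time one can find pairwise disjoint samples $Z_i$ of $x^i$ with $\sum_i\sum_{j\in Z_i}\gamma_{ij}\le\sum_{i,j}\gamma_{ij}x^i_j$.
\end{lemma}

\begin{proof}
Join each cell of $x^i$ to each server $j$ that owns part of it by an edge of cost $\gamma_{ij}$. The lengths of these parts form a fractional matching that saturates all the cells and costs at most $\sum_{i,j}\gamma_{ij}x^i_j$. By the integrality of the bipartite matching polytope, a minimum-cost matching that saturates all the cells exists and costs no more.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $q\ge2$ be an integer. Let $y$ be nonnegative weights of total $q^3$ on a given list of covers, with $x_j:=\sum_{S\ni j}y_S\le1$ for all $j$. From any sample of $x$, one can form at least $q^3-3q^2$ and at most $q^3$ disjoint covers in polynomial time.
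\end{lemma}

\begin{proof}
Put $g=q^2$ and $P=q^2+1$. Divide $[0,\infty)$ into the bands $I_i=[(i-1)g,ig)$ for $1\le i\le P$ and the tail $[Pg,\infty)$. Partition the interval of each server $j$ into subintervals of lengths $y_S$, one for each $S\ni j$. By splitting a listed cover into two copies at most $P$ times, we may assume that every subinterval lies within one band or within the tail. The \emph{pattern} of a listed cover $S$ is $(n_1,\ldots,n_P,\beta)$, where $n_i$ counts its subintervals in $I_i$, and $\beta$ is the total width of the owners of its subintervals in the tail. Then
\[
\sum_Sy_Sn_i(S)\le g\quad(1\le i\le P),\qquad \sum_Sy_S\beta(S)=\int_{Pg}^\infty\omega(\xi)\,d\xi=:\Omega .
\]

Delete the covers with $n_1>0$, whose total weight is at most $g$, and multiply the remaining weights by $1-1/q$. Pass to a basic nonnegative solution with the same total weight and the same weighted sums of $n_2,\ldots,n_P,\beta$. It has at most $P+1$ nonzero weights. Rounding them down gives a multiset of at most $q^3$ and at least
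\[
(1-1/q)(q^3-q^2)-(q^2+2)\ge q^3-3q^2
\]
patterns. Over this multiset, each $n_i$ sums to at most $g-q$, and $\beta$ sums to at most $\Omega$.

We now realize the patterns with the sample. For $1\le i<P$, the $g$ servers $z_r$ with $(i-1)g<r\le ig$ have width at least $\omega(ig)$, so they are at least as wide as any owner in $I_{i+1}$. Give each pattern $n_{i+1}$ of them. At least $q(P-1)=q^3$ of these servers are left as \emph{spares}, each of width at least $\omega((P-1)g)\ge\omega(Pg-1)$.

The servers $z_r$ with $r\ge Pg$ are still unused. By \eqref{eq:sample}, their total width is at least $\Omega$ and none is wider than a spare. Go through the patterns, giving each the next of these servers for as long as their total width stays at most its $\beta$, and then one spare. If the next server did not fit, the spare makes up the shortfall. If the servers of positive width run out, then a total width of at least $\Omega$ was handed out without exceeding any $\beta$, so every pattern has received exactly its $\beta$. Each pattern thus receives at least the total width of the cover it came from. Removing the dummies leaves the desired covers.
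\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bp}]
Let $q=\lceil11/\epsilon\rceil$ and $\delta=1/q$. Assume $V:=V(K)>0$, since otherwise the empty family suffices. Fix an optimal family $(S_k)$ and put $T_k=t(S_k)$. The algorithm tries all values of the quantities guessed below, discards the runs that fail to produce at most $K$ disjoint covers, and returns the best remaining family. We analyze the run with the correct guesses.

\emph{Step 1: Guessing.} Let $\widehat V$ be the power of two in $[V,2V)$. There are $O(N)$ candidates, since $1/t(\cJ)\le V\le J/\min_jt_j$. Put $u=\delta/\widehat V$. As $1/T_k\le V$, we have $u\le\delta T_k$ for all $k$.

For $i=1,\ldots,q$, let $\theta_i=2^{-i}\widehat V/q^4$ and $H_i=|\{k:1/T_k>\theta_i\}|$. Summing a geometric series for each $k$ gives $\sum_i\theta_iH_i\le2V$. Hence one of the pairs $(\theta_i,H_i)$, denoted by $(\theta,H)$, satisfies
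\begin{equation}\label{eq:theta}
H\theta\le2\delta V,\qquad q^3\theta\le\delta V.
\end{equation}
The \emph{head} consists of the covers with rate above $\theta$, numbered $S_1,\ldots,S_H$. Let $V_H$ be their total rate. We have $H\le2^qq^4$, and $T_h<1/\theta\le2^qq^5u$ for $h\le H$. Let $\widehat T_h$ be the least multiple of $u$ that is at least $T_h+u$, so that
\begin{equation}\label{eq:That}
T_h+u\le\widehat T_h\le(1+2\delta)T_h .
\end{equation}

Call server $j$ \emph{fast} if $t_j\le u$, and \emph{slow} otherwise. The head has at most $4^qq^9$ slow servers. List the fast servers by nonincreasing width. Let the reserve $D$ consist of the first $H$ servers in this list that are not in the head, or of all such servers if there are fewer than $H$. If $|D|=H$, let $E$ be the set of fast servers listed after all members of $D$. Otherwise let $E=\emptyset$. Let $F$ be the set of head servers outside $E$.

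Every fast server outside $D\cup E$ is in the head. Therefore $E$ and $F$ are determined by $u$, $H$, $D$, and the slow head servers. We guess $\widehat V$, $\theta$, $H$, $D$, the slow head servers, and the numbers $\widehat T_h$ and $\ell_h:=\min\{L,w(S_h\cap F)\}$ for $h\le H$. There are $(N+L)^{2^{O(q)}}$ possibilities.

\emph{Step 2: Distributing $F$.} Among the partitions $(F_h)_{h\le H}$ of $F$ with $w(F_h)\ge\ell_h$ for all $h$, find one that minimizes $\sum_ht(F_h)/\widehat T_h^2$. A dynamic program does this by scanning $F$ and recording the $H$ widths, each capped at $L$, which takes $(L+1)^H$ states per server. Since $(S_h\cap F)_h$ is a candidate,
\begin{equation}\label{eq:F}
\sum_h\frac{t(F_h)}{\widehat T_h^2}\le\sum_h\frac{t(S_h\cap F)}{\widehat T_h^2}.
\end{equation}

\emph{Step 3: The LP.} A \emph{label} is a number $T=\theta^{-1}(1-\delta)^{-i}$, where $i=0,1,\ldots$ runs up to the first index with $(1-\delta)T\ge t(\cJ)$. There are $O(qN)$ labels. For a cover $S\subseteq\cJ\setminus(F\cup D)$ and a label $T$, call $(S,T)$ \emph{admissible} if $\sum_{j\in S}\lceil qJt_j/T\rceil\le qJ$. This condition implies $t(S)\le T$, and it holds whenever $t(S)\le(1-\delta)T$.

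Introduce variables $y_{S,T}\ge0$ for the admissible pairs and $x_{hj}\ge0$ for $h\le H$, with $x_{hj}=0$ for $j\notin E$. Put
\[
v(y)=\sum_{(S,T)}\frac{y_{S,T}}T,\qquad \phi(x)=\sum_{h,j}\frac{x_{hj}t_j}{\widehat T_h^2}.
\]
We maximize $(1-6\delta)v(y)-\phi(x)$ subject to
\[
\sum_jw_jx_{hj}\ge L-\ell_h\quad\forall h,\qquad
\sum_hx_{hj}+\sum_{(S,T):\,j\in S}y_{S,T}\le1\quad\forall j,\qquad
\sum_{(S,T)}y_{S,T}\le K-H .
\]
For a fixed label, the admissible covers are the source--sink paths of an acyclic graph. Its nodes record the number of servers scanned, the selected width capped at $L$, and the selected rounded time. Its arcs either select or skip the next server. The graph has $O(qJ^2L)$ nodes, and the objective and constraints are linear in the arc flows. So the LP can be solved in polynomial time, and path decomposition gives an optimal $(x,y)$ with polynomial support.

The optimal family provides a feasible point $(x^*,y^*)$. Set $x^*_{hj}=1$ for $j\in S_h\cap E$. For each non-head cover $S_k$ that avoids $D$, put weight one on $(S_k,T)$, where $T$ is the least label with $(1-\delta)T\ge T_k$. Since $T_k\ge1/\theta$, this is not the first label, so $1/T\ge(1-\delta)^2/T_k$. At most $H$ non-head covers meet $D$, and each has rate at most $\theta$. Thus $v(y^*)\ge(1-2\delta)(V-V_H)-H\theta$, and optimality gives
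\begin{equation}\label{eq:lp}
(1-6\delta)v(y)-\phi(x)\ge(1-8\delta)(V-V_H)-H\theta-\sum_h\frac{t(S_h\cap E)}{\widehat T_h^2}.
\end{equation}

\emph{Step 4: Rounding.} Sort the support of $y$ by nondecreasing label, and cut it into consecutive \emph{batches} of weight $q^3$, splitting weights where necessary. Discard the last batch if it is incomplete. Let $\overline T_i$ be the largest label in the $i$-th complete batch, and put $\overline v=\sum_iq^3/\overline T_i$. The first batch contributes at most $q^3\theta$ to $v(y)$. The batch following batch $i$, whether complete or not, contributes at most $q^3/\overline T_i$. Hence
\begin{equation}\label{eq:batch}
\overline v\ge v(y)-q^3\theta .
\end{equation}

Let $\overline x^i_j$ be the weight in batch $i$ of the covers containing $j$, so that $\sum_j\overline x^i_jt_j\le q^3\overline T_i$. Apply Lemma~\ref{lem:match} to all the vectors $(x_{hj})_j$ and $\overline x^i$ together, with respective costs $t_j/\widehat T_h^2$ and $t_j/\overline T_i^2$. We obtain disjoint samples $Z_h$ and $\overline Z_i$ that avoid $F\cup D$ and satisfy
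\begin{equation}\label{eq:cost}
\sum_h\frac{t(Z_h)}{\widehat T_h^2}+\sum_i\frac{t(\overline Z_i)}{\overline T_i^2}\le\phi(x)+\overline v .
\end{equation}

If $E=\emptyset$, then $\ell_h=L$ and we output the cover $F_h$ for each $h$. Otherwise $|D|=H$, and \eqref{eq:sample} with $r_0=1$ gives $w(Z_h)\ge L-\ell_h-\max_{j\in E}w_j$. Each member of $D$ is at least as wide as every member of $E$. Adding a different member of $D$ to each $F_h\cup Z_h$ therefore gives a cover, which we output. In both cases its time is at most $t(F_h)+t(Z_h)+u$.

From each $\overline Z_i$, we output between $(1-3\delta)q^3$ and $q^3$ covers by Lemma~\ref{lem:cover}. All the output covers are disjoint, and there are at most $H+\sum y_{S,T}\le K$ of them.

\emph{Total rate.} Apply \eqref{eq:tangent} to every output cover, with reference time $\widehat T_h$ or $\overline T_i$. By \eqref{eq:cost}, the total rate is at least
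\[
\sum_h\Big(\frac2{\widehat T_h}-\frac{t(F_h)+u}{\widehat T_h^2}\Big)+(1-6\delta)\overline v-\phi(x).
\]
Now use \eqref{eq:batch}, \eqref{eq:lp}, \eqref{eq:F}, and $T_h=t(S_h\cap F)+t(S_h\cap E)$. The rate is at least
\[
\sum_h\Big(\frac2{\widehat T_h}-\frac{T_h+u}{\widehat T_h^2}\Big)+(1-8\delta)(V-V_H)-H\theta-q^3\theta .
\]
By \eqref{eq:That}, the first sum is at least $\sum_h1/\widehat T_h\ge(1-2\delta)V_H$. By \eqref{eq:theta}, the whole expression is then at least $(1-11\delta)V\ge(1-\epsilon)V$. The claim for \eqref{eq:bp} follows from Lemma~\ref{lem:budget}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $\Phi_i=\min\{C,\kappa(B_i)\}$ for $i\in\mathbb Z$. Server $j$ supports at most $\kappa_j$ lanes, so at most $\Phi_{i-\Delta}$ lanes of level $i$ are nonlocal. Each has rate at most $2^{-i}$. The total rate of the nonlocal lanes is thus at most $2^{-\Delta}\sum_i2^{-i}\Phi_i$, and it remains to prove
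\begin{equation}\label{eq:phi}
\sum_i2^{-i}\Phi_i\le4L^2W(C).
\end{equation}

We build an auxiliary composition. Scan the servers by nondecreasing $\tau_j$. Give each a single block, namely one that has the fewest cache slots so far, which adds $\kappa_j$ slots to that block. Let $g_i$ be the least number of slots of any block once the servers of level at most $i$ have been scanned. At that moment, fix a block with $g_i$ slots, and set aside the last server, if any, of each of the other $L-1$ blocks. Each server set aside was added to a block that was then a minimum, so every block is left with at most $g_i$ slots. Removing $A_i$ instead removes at least as many slots. Hence $\kappa(B_i)\le Lg_i$.

After the scan, let lane $h$ use the $h$-th slot added to every block, for all $h\le C$ for which these slots exist. Let $T_h$ be its time. The first $\min\{C,g_i\}\ge\Phi_i/L$ lanes use only servers of level at most $i$, so they have $T_h<L2^{i+1}$. Therefore
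\[
\sum_i2^{-i}\Phi_i\le L\sum_h\ \sum_{i:\,2^{-i}<2L/T_h}2^{-i}\le L\sum_h\frac{4L}{T_h}\le4L^2W(C),
\]
which is \eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
We may assume $1\le C\le\kappa(\cJ)$. Let $q=\lceil5/\epsilon\rceil$, $\delta=1/q$, $\eta=\delta/L^2$, and $\Delta=\lceil\log_2(4qL^2)\rceil$. The time of a lane lies between $\max_j\tau_j$ and $L\max_j\tau_j$, where $j$ ranges over its servers. So a lane uses no server of a higher level than its own. Moreover, all lane levels lie between the lowest server level and the highest server level plus $\lceil\log_2L\rceil$. We consider only these levels, whose number is $I=O(N)$.

\emph{Step 1: Plans.} A \emph{template} $\pi$ of level $i$ consists of cut points $0=p_0<\cdots<p_n=L$ and a deadline for each segment. Each deadline is a positive multiple of $\delta2^i/L$ and is at most $2^{i+1}$. There are at most $(4qL)^L$ templates per level. Let $T_\pi$ be the sum of the deadlines of $\pi$.

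A \emph{role} $r$ is a template together with one of its segments $(p,p']$. It has the level of the template and the length $|r|=p'-p$. Under a given placement, server $j$ \emph{fits} $r$ if $a_j\le p+1$, $b_j=p'$, and $\tau^c_j+\tau^p_j|r|$ is at most the deadline of the segment.

A \emph{plan} is a placement together with integers $x_{jr}\ge0$ that vanish unless $j$ fits $r$. Let $n_\pi$ be the minimum of $\sum_jx_{jr}$ over the roles $r$ of $\pi$. The \emph{load} of server $j$ is $\sum_r|r|x_{jr}$, the \emph{size} of the plan is $\sum_\pi n_\pi$, and its \emph{value} is $\sum_\pi n_\pi/T_\pi$.

A plan yields $n_\pi$ lanes of time at most $T_\pi$ for every $\pi$. Indeed, for each role $r$ of $\pi$, list the servers in order with $j$ repeated $x_{jr}$ times. For $h\le n_\pi$, the $h$-th entries of these lists form a chain. At most $LJ$ distinct chains arise per template, so they can be computed with their multiplicities in polynomial time. No server uses more slots than its load.

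\emph{Step 2: A structured plan.} Let
\[
\mathcal X=\{a2^b:\ a,b\in\mathbb Z,\ 0\le a\le2qJ,\ 1\le2^b\le C\},
\]
a set of size $O(qJN)$. We claim that some plan has loads at most $\widetilde M_j$, size at most $C$, value at least $(1-\delta)^3W(C)$, and the following properties:
\begin{itemize}
\item[(P1)] If $x_{jr}>0$ and $r$ has level $i$, then $j$ has its level in $(i-\Delta,i]$ or belongs to $A_{i-\Delta}$.
\item[(P2)] For each $r$, the sum of $x_{jr}$ over any set of servers lies in $\mathcal X$.
\end{itemize}

Start from a composition that attains $W(C)$ and delete its nonlocal lanes. By Lemma~\ref{lem:local}, this loses at most $\delta W(C)$. Map each remaining lane, of time $T$ and level $i$, to a template of level $i$ by rounding up the times of its segments. Then $T_\pi\le T+\delta2^i\le(1+\delta)T$. Let $x_{jr}$ count the lanes in which $j$ has role $r$. This plan satisfies (P1) and has value at least $(1-\delta)^2W(C)$.

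For each $\pi$, let $g_\pi$ be the largest power of two not exceeding $\max\{1,\delta n_\pi/J\}$, so that $n_\pi\le2qJg_\pi$. For the roles of $\pi$, round every $x_{jr}$ down to a multiple of $g_\pi$. This gives (P2). It changes nothing if $g_\pi=1$, and otherwise lowers $n_\pi$ by at most $Jg_\pi\le\delta n_\pi$. The claim follows.

\emph{Step 3: The dynamic program.} We build plans in one stage per level, in increasing order. Stage $i$ first forgets the servers of $A_{i-1}\setminus A_i$, and then does the following.
\begin{itemize}
\item[(a)] For each server $j$ of level $i$ in turn, choose its placement and its numbers $x_{jr}\in\mathcal X$ for the roles of levels $i,\ldots,i+\Delta-1$ that it fits. Then forget $j$ unless $j\in A_i$.
\item[(b)] For each $j\in A_i$ in turn, choose $x_{jr}\in\mathcal X$ for the roles of level $i+\Delta$ that it fits.
\item[(c)] Compute $n_\pi$ for the templates of level $i$, add their sum to the size, collect the reward $\sum_\pi n_\pi/T_\pi$, and forget these templates.
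\end{itemize}
All other $x_{jr}$ are zero. Since $B_{i-1}\subseteq B_i$, a forgotten server is never needed again. Every $x_{jr}$ permitted by (P1) is chosen exactly once, before the level of $r$ is closed in (c).

Besides the position in this schedule, the state holds the running sums $\sum_jx_{jr}$ for the roles of levels $i,\ldots,i+\Delta$, the placements and load counters of at most $L$ servers, and a size counter. The running sums are exact and are required to stay in $\mathcal X$. After each update, a load or size counter is rounded down to its leading $\sigma$ binary digits, where $\sigma=\lceil\log_2(4(I+1)/\eta)\rceil$. It is then required to be at most $\widetilde M_j$ or $C$, respectively.

A state thus has $O(\Delta L(4qL)^L)$ entries, each with polynomially many values in $N$, $L$, and $q$. The same bound applies to the choices in a transition. A run of maximum reward is a longest path in an acyclic graph, and can be found in time $N^{(2L/\epsilon)^{O(L)}}$.

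The counters never exceed the true quantities, so the plan of Step~2 is a valid run. The best run therefore defines a plan of value at least $(1-\delta)^3W(C)$. Each counter is updated at most $I+1$ times, and each rounding retains at least a fraction $1-2^{1-\sigma}$ of it. Since
\[
(1-2^{1-\sigma})^{I+1}\ge1-\eta/2\ge1/(1+\eta),
\]
this plan has loads at most $(1+\eta)\widetilde M_j$ and size at most $(1+\eta)C$.

\emph{Step 4: Restoring feasibility.} Form the lanes of this plan, and let $\nu\ge(1-\delta)^3W(C)$ be their total rate. Suppose that server $j$ uses $\widetilde M_j+e_j$ slots with $e_j\ge1$. Then $e_j\le\eta\widetilde M_j$, and more than $\widetilde M_j/L$ lanes use $j$. Mark the $e_j$ slowest of them. They carry at most a fraction $\eta L$ of the rate through $j$. Since a lane uses at most $L$ servers, all the marked lanes together have rate at most $\eta L^2\nu=\delta\nu$. Deleting them restores every memory constraint.

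If more than $C$ lanes remain, keep the $C$ fastest, which loses at most $\eta\nu\le\delta\nu$. Both operations can be performed on the multiplicities of the chains. The result is a composition with at most $C$ lanes and rate at least
\[
(1-2\delta)(1-\delta)^3W(C)\ge(1-5\delta)W(C)\ge(1-\epsilon)W(C).
\]
The claim for \eqref{eq:bpca} follows from Lemma~\ref{lem:budget}.
\end{proof}

\end{document}
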